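# ON SPARSE MASS MATRICES FOR SADDLE-POINT SYSTEMS WITH A NULL SPACE OF DISCRETE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient approach of Estrin and Greif for saddle-point systems with a maximally rank deficient leading block calls for a sparse symmetric matrix $R$ with $RC=B^T$. Here $B$ is the constraint block and $C$ is a null-space matrix of the leading block. We determine when $R$ exists if $C$ is the lowest-order discrete gradient on a fine quasi-uniform simplicial mesh of a convex polytope, $B$ is local, $B^T$ annihilates constants away from the boundary, and $BC$ is symmetric. In two dimensions one number, computable from an interior patch, decides the matter: the sparsest $n\times n$ solution has $O(n)$ nonzeros if this number vanishes and $\Theta(n\log n)$ otherwise. In three dimensions a local solution always exists, and we find its least norm up to constants. In both dimensions, a bounded local symmetric solution that is uniformly coercive on gradients can be replaced by a bounded local one that is uniformly positive definite.

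**Key words.** saddle-point systems, null space, mass matrix, sparsity, preconditioning, homology

**AMS subject classifications.** 65F08, 65F50, 15A24, 65N22

## 1. Introduction

Let

$$\mathcal K=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}$$

be nonsingular, with $B\in\mathbb R^{m\times n}$ and with $A\in\mathbb R^{n\times n}$ symmetric positive semidefinite of nullity $m$, the largest possible. Let the columns of $C\in\mathbb R^{n\times m}$ span $\ker(A)$, and suppose that $L=BC$ is symmetric positive definite. Estrin and Greif [7] introduced the preconditioner

$$\mathcal P_1^{-1}=\begin{pmatrix}(A+R)^{-1}(I-B^TL^{-1}C^T)&CL^{-1}\\ L^{-1}C^T&0\end{pmatrix}.$$

They showed that it can be used with the conjugate gradient (CG) method if $A+R$ is positive definite and

$$RC=B^T,\qquad R=R^T. \tag{1.1}$$

The matrix $B^TL^{-1}B$ solves (1.1), but it is dense, and they caution that a suitable sparse $R$ may be hard to find.

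For Maxwell's equations the discretization supplies one, namely the vector mass matrix [10]. Later work on CG for these systems [11, 16] also draws on the Maxwell problem. We ask whether this is a special feature of that problem. *If $B$ and $C$ are local and $BC$ is symmetric and coercive, must there be a sparse mass matrix behind them?*

Without sparsity, the symmetric and semidefinite solutions of (1.1) are classical [12]. Mimetic methods solve equations of the same form element by element, using data that come already split into elements [5]. Here we are given only the assembled $B$. To our knowledge, no existence criterion or sparsity lower bound is known for this problem. We give both for the principal example of [7], in which $C$ is a discrete gradient. The answer to the question is negative in general, and the only obstruction is homological.

Several of our tools come from elsewhere. Our planar invariant is analogous to the real-space formula for Hall conductance, and the idea of encoding a local matrix by a 2-cycle appears in Kitaev's treatment of Chern numbers [13, Appendix C]. Filling cycles by local chains with bounded coefficients is the subject of uniformly finite homology [4]. Our positivity argument uses Lipschitz truncation [1], with a choice of level in the spirit of [8], and the IMS localization formula [6].

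Section 2 fixes the assumptions and gives two examples. In section 3 we show that (1.1) has a local solution exactly when an explicit 2-cycle bounds a local chain. In section 4 we evaluate this criterion in two and three dimensions. Section 5 shows that, for coercive $L$, positive definiteness adds no further obstruction. Section 6 discusses limitations and open questions.

## 2. Setting and examples

Fix an open bounded convex polytope $\Omega_0\subset\mathbb R^d$, $d\in\{2,3\}$, and a shape-regular, quasi-uniform family of conforming simplicial meshes. We multiply lengths by $N=1/h$, so that the domain is $\Omega=N\Omega_0$ and the elements have diameter at most 1.

The *nodes* are the $m$ interior vertices, and they form the set $V$. The *edges* are the $n$ mesh edges not contained in $\partial\Omega$. Both $m$ and $n$ are of order $N^d$. An edge $e$ runs from $e^-$ to $e^+$, and its position is its midpoint. The discrete gradient is

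$$(C\phi)_e=\phi(e^+)-\phi(e^-),\qquad \phi=0\text{ on }\partial\Omega .$$

A matrix has *radius* $\rho\ge1$ if its entries vanish for indices more than $\rho$ apart. It then has $O(n)$ nonzeros for fixed $\rho$. We assume throughout, with $r\ge1$ fixed, that

- **(B1)** $B$ has radius $r$;
- **(B2)** column $e$ of $B$ sums to zero whenever $\operatorname{dist}(e,\partial\Omega)>r$;
- **(B3)** $L=BC$ is symmetric.

These conditions are necessary: a solution of (1.1) of radius $\rho$ implies them with $r=\rho+1$.

The letter $c$ denotes positive constants that depend only on $\Omega_0$, the mesh regularity, and $r$. Constants $c_\rho$ may also depend on $\rho$. Unmarked norms are Euclidean or spectral.

A family of matrices $B$ is *stable* if, with $\alpha,\beta>0$ independent of $N$,

$$\phi^TL\phi\ge\alpha\|C\phi\|^2\quad\text{for all }\phi,\qquad \|B\|\le\beta .$$

It *admits mass matrices* if, on all sufficiently fine meshes, (1.1) has a positive definite solution $M$ whose radius, norm, and inverse norm are bounded independently of $N$. This clearly requires stability on those meshes.

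*Time-harmonic Maxwell.* Let $\lambda_x$ and $\psi_e$ be the nodal and lowest-order Nédélec basis functions. Let $A$ be the curl-curl matrix and $B_{xe}=\int\psi_e\cdot\nabla\lambda_x$. Then $\ker(A)=\operatorname{range}(C)$, and the Gram matrix $M_0$ of the $\psi_e$ is a mass matrix.

*Hall conductivity.* Keep $A$, fix a real number $\eta$, and let

$$B_{xe}=\int(\psi_e+\eta\,\psi_e^\perp)\cdot\nabla\lambda_x , \tag{2.1}$$

where $u^\perp=(-u_2,u_1)$ or $(-u_2,u_1,0)$. This discretizes $\nabla\cdot(u+\eta u^\perp)=0$. Since $\int(\nabla\lambda_y)^\perp\cdot\nabla\lambda_x=0$, the matrix $L$ is the same Laplacian as before. Conditions (B1)–(B3) hold with $r=1$, and the family is stable. We will see that it admits mass matrices only for $\eta=0$.

## 3. A criterion for symmetric solutions

Collapse the boundary to one additional node $*$. Put $V_*=V\cup\{*\}$, and order this set with $*$ last. For $p\in\overline\Omega$ define

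$$|p-*|=\operatorname{dist}(p,\partial\Omega),\qquad V(p,\rho)=\{x\in V_*:|p-x|\le\rho\}.$$

We identify nodes with the unit vectors of $\mathbb R^{V_*}$. Let $c_e=e^+-e^-$, and let $b_e$ be row $e$ of $B^T$, extended by the entry at $*$ that makes its sum zero. Both vectors are supported in $V(e,r)$. The equation $RC=B^T$ becomes

$$\sum_{e'}R_{ee'}c_{e'}=b_e\quad\text{for all }e .$$

A *$k$-chain* is an element of $\Lambda^{k+1}\mathbb R^{V_*}$. It is a combination of *simplices* $x_0\wedge\dots\wedge x_k$ with $x_0<\dots<x_k$, which need not be faces of the mesh. We write $\|\cdot\|_\infty$ for the largest modulus of a coefficient. The boundary operator $\partial$ is contraction with the all-ones vector. Thus $\partial^2=0$, and for any node $x$,

$$\partial(x\wedge\zeta)=\zeta-x\wedge\partial\zeta. \tag{3.1}$$

A chain has *radius* $\rho$ if each of its simplices lies in some $V(p,\rho)$. An interior node belongs to at most $c_\rho$ simplices of radius $\rho$ and dimension at most 3.

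With $\bar e=e^-\wedge e^+$, define the 2-chain

$$\nu=\sum_e\bar e\wedge b_e .$$

In words, the entry $B_{xe}$ is assigned to the triangle spanned by $e$ and $x$. The chain $\nu$ has radius $r$, and $\|\nu\|_\infty\le c\|B\|$. Since $\partial(\bar e\wedge b_e)=c_e\wedge b_e$, condition (B3) says precisely that $\partial\nu=0$.

We first solve (1.1) on a subgraph, using the formula of [12]. For a matrix $G$ whose rows $g_e\in\mathbb R^{V_*}$ have zero sum, put $\omega(G)=\sum_ec_e\wedge g_e$.

**LEMMA 3.1.** *Let the edge set $E$ form a connected graph on the nodes $U\subset V_*$. Suppose that $G$ is supported on $E\times U$, has zero row sums, and satisfies $\omega(G)=0$. Then there is a symmetric $R$, supported on $E\times E$, with*

$$\sum_{e'}R_{ee'}c_{e'}=g_e,\qquad \|R\|\le3(|E|+1)\|G\|.$$

*Proof.* Let $C_E$ be the incidence matrix of the graph and $X$ its pseudoinverse. By connectedness, $XC_E$ is the orthogonal projector onto the zero-sum vectors, so $GXC_E=G$. A zero-sum vector $\phi$ has $\|\phi\|_\infty\le|U|^{1/2}\|C_E\phi\|$, so $\|X\|\le|U|\le|E|+1$. The condition $\omega(G)=0$ means that $C_E^TG$ is symmetric. Hence

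$$R=GX+X^TG^T-X^TC_E^TGX$$

is symmetric and satisfies $RC_E=G$. The norm bound follows from $\|C_EX\|\le1$. ∎

For nodes $x<y$, fix a simple path from $x$ to $y$ in the collapsed graph, using only edges of elements that meet the segment $[x,y]$. If $y=*$, use the segment to a nearest boundary point. Let $\gamma_{xy}\in\mathbb R^n$ be the signed indicator of the path, so that $\sum_e(\gamma_{xy})_ec_e=y-x$. If $x,y\in V(p,\rho)$, the path has at most $c\rho$ edges, all within $3\rho+1$ of $p$.

**THEOREM 3.2.**

(a) *If (1.1) has a solution $R$ of radius $\rho$, then $\nu=\partial\mu$ for a 3-chain $\mu$ of radius $\rho+1$ with $\|\mu\|_\infty\le c_\rho\|R\|$.*

(b) *If $\nu=\partial\mu$ and $\mu$ has radius $\rho\ge r$, then (1.1) has a solution of radius $8\rho$ and norm at most $c_\rho(\|B\|+\|\mu\|_\infty)$.*

(c) *If $\nu=\partial\mu$ and each simplex $T$ of $\mu$ has radius $\rho_T\ge1$, then (1.1) has a solution with at most $c(n+\sum_T\rho_T^2)$ nonzeros.*

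*Proof.* For (a), take

$$\mu=\tfrac12\sum_{e,e'}R_{ee'}\,\bar e\wedge\bar e' .$$

We have $\partial(\bar e\wedge\bar e')=\bar e\wedge c_{e'}+\bar e'\wedge c_e$. The symmetry of $R$ therefore gives $\partial\mu=\sum R_{ee'}\,\bar e\wedge c_{e'}=\nu$. The bounds are immediate.

For (b) and (c), define a linear map $\Phi$ on 2-chains by

$$\Phi(x\wedge y\wedge z)=\gamma_{xy}(z-x)^T,\qquad x<y<z .$$

Since $(y-x)\wedge(z-x)=\partial(x\wedge y\wedge z)$, we have $\omega\circ\Phi=\partial$. Let $\mathbf 1_e$ be the unit vector of the edge $e$, and put

$$G_e=\mathbf 1_eb_e^T-\Phi(\bar e\wedge b_e),\qquad G_T=\Phi(\partial T).$$

Then $\omega(G_e)=\omega(G_T)=0$, and $\nu=\partial\mu$ gives

$$\sum_e\mathbf 1_eb_e^T=\sum_eG_e+\sum_T\mu_TG_T .$$

Apply Lemma 3.1 to each term. For $G_e$ use the graph formed by $e$ and the paths between nodes of $V(e,r)$. For $G_T$ use the six paths between vertices of $T$. The sum of the resulting matrices solves (1.1).

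The graphs have at most $c$ and $c\rho_T$ edges, respectively, which proves (c). In case (b), each graph lies in a ball of radius $3\rho+1$, and each edge belongs to at most $c_\rho$ graphs. This gives the radius and norm bounds. ∎

## 4. Sparsity and norm of the solutions

### 4.1. Transfer to the mesh

A *mesh chain* is a combination of faces of the mesh whose vertices are interior. A chain is *$s$-peripheral* if all interior vertices of its simplices lie within $s$ of $\partial\Omega$. The next lemma is an acyclic carrier construction with bounds.

**LEMMA 4.1.** *There are linear maps $F$, from $k$-chains to mesh $k$-chains for $k\le3$, and $H$, from $k$-chains to $(k+1)$-chains not involving $*$ for $k\le2$, with the following properties. If $\zeta$ has radius $\rho$, then $F\zeta$ and $H\zeta$ have radius $\rho+3$ and coefficients at most $c_\rho\|\zeta\|_\infty$. Moreover, the chains*

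$$\partial F\zeta-F\partial\zeta\qquad\text{and}\qquad\zeta-F\zeta-\partial H\zeta-H\partial\zeta$$

*are $(2\rho+6)$-peripheral whenever they are defined.*

*Proof.* Call a simplex *deep* if its vertices are interior and more than 3 from $\partial\Omega$. Set $F=H=0$ on all other simplices. For deep nodes set $Fx=x$ and $Hx=0$.

For a deep $k$-simplex $t$, let $U_j(t)$ be the closed $j$-neighborhood of its convex hull. This convex set lies in $\Omega$ for $j\le3$. Inductively, $F\partial t$ is a mesh cycle lying in $U_{k-1}(t)$, with coefficient sum zero if $k=1$. It bounds in that convex set, and hence in the subcomplex of elements meeting the set. This subcomplex lies in $U_k(t)$. Let $Ft$ be the filling in it of least Euclidean norm. For $t$ of radius $\rho$ the subcomplex has at most $c_\rho$ faces. Only finitely many incidence matrices of that size exist, so the coefficients of $Ft$ are at most $c_\rho$.

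For $k=1,2$, the chain $t-Ft-H\partial t$ is a cycle by induction. Let $Ht$ be its cone from the first vertex of $t$, as in (3.1).

Both displayed expressions now vanish on deep simplices. If $t\subset V(p,\rho)$ is not deep, then $\operatorname{dist}(p,\partial\Omega)\le\rho+3$, and the contributions of $t$ lie in $V(p,\rho+3)$. ∎

Put $s=2r+6$ and

$$\Omega'=\{p\in\Omega:\operatorname{dist}(p,\partial\Omega)>s+1\},$$

which is an open convex set. From now on $N$ is sufficiently large. By Lemma 4.1, the chains $\partial F\nu$ and $\nu-F\nu-\partial H\nu$ are $s$-peripheral.

**LEMMA 4.2.** *Suppose that $\Theta$ is a mesh 3-chain, equal to zero if $d=2$, and that $F\nu-\partial\Theta$ vanishes on every triangle meeting $\Omega'$. Then (1.1) has a solution of radius at most $c$ and norm at most $c(\|B\|+\|\Theta\|_\infty)$.*

*Proof.* The cycle $\zeta=\nu-\partial(H\nu+\Theta)$ has radius $r+3$ and is $(s+1)$-peripheral. Hence $\mu=H\nu+\Theta+*\wedge\zeta$ has radius at most $c$, and $\partial\mu=\nu$ by (3.1). Apply Theorem 3.2(b). ∎

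### 4.2. Two dimensions

Choose a point $p\in\Omega$ more than $3s$ from $\partial\Omega$. For $i=1,2$, let $f_i$ be the indicator vector of the nodes $x$ with $x_i>p_i$. Define the *Hall index*

$$\sigma=\frac12\sum_{|e-p|\le2r}\Big[(Cf_1)_e(B^Tf_2)_e-(Cf_2)_e(B^Tf_1)_e\Big]. \tag{4.1}$$

It involves only a bounded number of entries of $B$.

**THEOREM 4.3.** *Let $d=2$, let (B1)–(B3) hold, and let $N$ be sufficiently large. Then $\sigma$ does not depend on $p$, and the following hold.*

(a) *If $\sigma=0$, then (1.1) has a solution of radius at most $c$ and norm at most $c\|B\|$.*

(b) *If $\sigma\ne0$, then every solution of (1.1), whatever its pattern, has at least $c\,n\log n$ nonzeros and couples two edges at least $cN$ apart.*

(c) *In either case there is a solution with at most $c\,n\log n$ nonzeros.*

*Proof.* Orient the mesh triangles positively. Since $\partial F\nu$ vanishes on the edges meeting the connected set $\Omega'$, the chain $F\nu$ has the same coefficient $a$ on all triangles meeting $\Omega'$. We show that $\sigma=a$.

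Regard $u\wedge v$ as the alternating form $(u^Tf_1)(v^Tf_2)-(u^Tf_2)(v^Tf_1)$. Let $\iota(t)=(\partial t)(f_1,f_2)$ for triangles $t$ not containing $*$, and let $\iota(t)=0$ otherwise. If $t\subset V(q,\rho)$ and $\iota(t)\ne0$, then both $f_i$ are nonconstant on $t$, so $|q-p|\le\sqrt2\rho$.

It follows that $\iota(\nu)=2\sigma$, and that $\iota$ vanishes on the peripheral chain $\nu-F\nu-\partial H\nu$. Also $\iota(\partial H\nu)=0$, because $\partial^2=0$ and $H\nu$ does not involve $*$. Interpolating the $f_i$ linearly and putting $Q=p+[-2,2]^2$, we obtain

$$2\sigma=\iota(F\nu)=2a\int_Q\det(\nabla f_1,\nabla f_2)=2a\oint_{\partial Q}f_1\,df_2=2a. \tag{4.2}$$

Thus $\sigma$ is independent of $p$, and (a) follows from Lemma 4.2.

*Proof of* (b). Fix a square $Q_0$ of side $c_0N$, with $c_0$ so small that all points within $5c_0N$ of $Q_0$ are more than $3s$ from the boundary. Let $8r\le\ell\le c_0N$. For $q\in Q_0$ and $w\in[3\ell/4,5\ell/4]^2$, consider the overlapping squares

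$$Q_1=q+(0,2\ell]^2,\qquad Q_2=q+w+(0,2\ell]^2 .$$

Let $u$ and $v$ be the discrete gradients of their indicator vectors.

The two boundaries cross at $p=q+(2\ell,w_2)$. At distances less than $3\ell/4$ from $p$, the indicators equal $1-f_1$ and $f_2$. Let $D$ be the set of edges within $\ell/2$ of $p$. The summands of (4.1) vanish for $e\in D$ with $|e-p|>2r$. Thus any solution $R$ satisfies

$$-2\sigma=\sum_{e\in D}\big[u_e(Rv)_e-v_e(Ru)_e\big]=\sum_{e,e'}\big(\mathbf 1_D(e)-\mathbf 1_D(e')\big)u_eR_{ee'}v_{e'} .$$

So there is an entry $R_{ee'}\ne0$ with $e$ within $1/2$ of $\partial Q_1$, with $e'$ within $1/2$ of $\partial Q_2$, and with exactly one of $e,e'$ in $D$.

We claim that

$$\ell/8\le|e-e'|\le5\ell. \tag{4.3}$$

The upper bound follows from the size of $Q_1\cup Q_2$. If the lower bound failed, both edges would lie within $5\ell/8$ of $p$, where the two boundaries are perpendicular lines through $p$. Both would then lie within $\ell/8+1\le\ell/2$ of $p$, a contradiction.

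Now choose $q$ and $w$ uniformly and independently. A fixed edge $e$ is within $1/2$ of $\partial Q_1$ with probability at most $c\ell/N^2$. Given $q$, a fixed edge $e'$ is within $1/2$ of $\partial Q_2$ with probability at most $c/\ell$. Every outcome requires some entry, so at least $cN^2$ nonzero entries satisfy (4.3).

The ranges (4.3) are disjoint for $\ell=8r\cdot64^j$, and there are at least $c\log N$ admissible values of $j$. This gives the count. Taking $\ell=c_0N$ gives the long-range entry.

*Proof of* (c). Let $V_0=V$, and let $V_{j+1}$ be a maximal $2^j$-separated subset of $V_j$. Let $\pi_j$ fix $*$ and send each point of $V_j$ to a nearest point of $V_{j+1}$. Put $\nu_0=\nu$, and obtain $\nu_{j+1}$ by applying $\pi_j$ to the vertices of $\nu_j$. Then $\nu_j$ is a cycle on $V_j\cup\{*\}$ of radius $r+2^j$. For some $J\le c\log N$ the set $V_J$ is a single point, so $\nu_J=0$.

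Write $x'=\pi_jx$. The usual prism operator

$$P_j(x\wedge y\wedge z)=x\wedge x'\wedge y'\wedge z'-x\wedge y\wedge y'\wedge z'+x\wedge y\wedge z\wedge z'$$

satisfies $\partial P_j\nu_j=\nu_{j+1}-\nu_j$, because $\nu_j$ is a cycle. Hence $\nu=\partial\mu$ with $\mu=-\sum_{j<J}P_j\nu_j$.

The simplices of $P_j\nu_j$ have vertices in $V_j\cup\{*\}$ and radius $r+2^{j+1}$. By separation there are at most $c|V_j|\le cn4^{-j}$ of them. Each level therefore contributes at most $cn$ to the bound in Theorem 3.2(c). ∎

For the example (2.1), the sum in (4.1) equals $2\eta\int_Q\det(\nabla f_1,\nabla f_2)$, so $\sigma=\eta$. An arbitrarily small nonzero Hall term thus raises the cost of (1.1) from $O(n)$ to $\Theta(n\log n)$ nonzeros, although it leaves $A$, $C$, and $L$ unchanged.

*Remark* 4.4. Suppose that $L$ is positive definite and that $A$ has $O(n)$ nonzeros. For any solution $R$ and sufficiently large $t$, the matrix $R+tA$ is a positive definite solution, since $R$ is positive definite on $\ker(A)$. The counts in Theorem 4.3 therefore also hold for positive definite solutions. This argument gives no control of the condition number; section 5 addresses that issue.

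### 4.3. Three dimensions

Orient the tetrahedra positively. We seek a chain $\Theta=\sum\theta_TT$, over the tetrahedra meeting $\Omega'$, such that $\partial\Theta=F\nu$ on all faces meeting $\Omega'$. This prescribes the jump of $\theta$ across each such face.

The jumps sum to zero around every edge meeting $\Omega'$, since $\partial F\nu$ vanishes there. A generic closed path in the convex set $\Omega'$ bounds a disc that avoids the vertices and crosses the edges transversally. The jumps therefore sum to zero along every such path. Hence $\theta$ exists and is unique up to a constant. We call it the *Hall potential* and put $\operatorname{osc}\theta=\max\theta-\min\theta$. Each jump is at most $c\|B\|$, so $\operatorname{osc}\theta\le cN\|B\|$.

**THEOREM 4.5.** *Let $d=3$, let (B1)–(B3) hold, and let $N$ be sufficiently large. Then (1.1) has a solution of radius at most $c$ with*

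$$\|R\|\le c\,(\|B\|+\operatorname{osc}\theta).$$

*Conversely, every solution of radius $\rho\ge r$ satisfies $\|B\|+\operatorname{osc}\theta\le c_\rho\|R\|$.*

*Proof.* Normalize $\min\theta=0$. The first assertion is then Lemma 4.2.

For the converse, note that $\|B\|\le\|C\|\|R\|\le c\|R\|$. Take $\mu$ from Theorem 3.2(a). By Lemma 4.1, the chain $F\nu-\partial F\mu$ is $(2\rho+8)$-peripheral. Hence $\Theta-F\mu$ has a constant coefficient on the tetrahedra meeting

$$\Omega''=\{p\in\Omega:\operatorname{dist}(p,\partial\Omega)>2\rho+9\}.$$

The oscillation of $\theta$ on these tetrahedra is thus at most $2\|F\mu\|_\infty\le c_\rho\|R\|$.

If $N\ge c_\rho$, convexity lets us join any point of $\Omega'$ to $\Omega''$ by a segment in $\Omega'$ of length at most $c_\rho$. Along it, $\theta$ changes by at most $c_\rho\|B\|$. If $N<c_\rho$, use $\operatorname{osc}\theta\le cN\|B\|$. ∎

The order $N$ is attained by (2.1) with $\eta\ne0$. To see this, let

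$$w(x)=\max\{0,\,1-|x-p|/(c_0N)\}, \tag{4.4}$$

with support at distance of order $N$ from the boundary. Let $x_1,x_2$ be the coordinate functions on the nodes. For a solution $R$ of fixed radius $\rho$ and large $N$, symmetry gives

$$\sum_ew(e)\big[(Cx_1)_e(B^Tx_2)_e-(Cx_2)_e(B^Tx_1)_e\big]=\sum_{e,e'}\big(w(e)-w(e')\big)(Cx_1)_eR_{ee'}(Cx_2)_{e'} .$$

Since $\sum_ew(e)(Cx_i)_e\psi_e=w\nabla x_i+O(1/N)$, the left side is $2\eta\int w+O(N^2)$. The right side is at most $c_\rho\|R\|N^2$ in modulus. Thus $\|R\|\ge c_\rho|\eta|N$ for large $N$.

## 5. Positive definiteness

A solution of (1.1) is determined only on gradients, and it may be indefinite elsewhere. We now correct it locally without changing $RC$.

### 5.1. Cutting off a gradient

In this subsection nodal vectors are identified with piecewise linear functions, extended by zero outside $\Omega$. If $D$ is a ball, $kD$ denotes its concentric dilate.

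**LEMMA 5.1.** *Let $D$ be a ball of radius $\ell\ge2$. For every $\phi$ there is $\tilde\phi\in\mathbb R^m$ such that $C\tilde\phi=C\phi$ on the edges in $D$ and*

$$\|C\tilde\phi\|^2\le c\sum_{e\in5D}(C\phi)_e^2 .$$

*Proof.* If $3D\subset\Omega$, let $a$ be the mean of $\phi$ on $3D$. Otherwise let $a=0$; in that case $\phi$ vanishes on a fixed fraction of $4D$, by convexity. In both cases Poincaré's inequality gives

$$\|\phi-a\|_{L^2(3D)}\le c\ell\|\nabla\phi\|_{L^2(4D)} .$$

Multiply the nodal values of $\phi-a$ by a $(2/\ell)$-Lipschitz cutoff that equals 1 within distance 1 of $D$ and vanishes outside $2D$. The product rule gives the bound. ∎

The next lemma is the main step. A gradient multiplied by a cutoff need not be close to any gradient. It can, however, be split into two pieces that barely interact. One is close to a gradient, and the other becomes so after multiplication by a slowly varying phase.

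**LEMMA 5.2.** *Let $S$ be symmetric of radius $\rho$, with $C^TSC$ positive semidefinite. Let $\chi:\mathbb R^d\to[0,1]$ be $(c/\ell)$-Lipschitz and supported in a ball of radius $\ell\ge16$. Put $X=\operatorname{diag}(\chi(e))$. Then, for every $\phi$,*

$$(XC\phi)^TS(XC\phi)\ge-\frac{c_\rho\|S\|}{\log\ell}\,\|C\phi\|^2 .$$

*Proof.* Normalize $\|S\|=\|C\phi\|=1$. For a node $x$, let $g(x)$ be the supremum of the averages of $|\nabla\phi|$ over balls centered at $x$.

Since $\nabla\phi$ is constant on elements, $g(x)$ is at most $c$ times the Hardy–Littlewood maximal function of $|\nabla\phi|$ at any point within distance 1 of $x$. The $L^2$ maximal theorem [15, Chapter I] therefore gives $\sum_xg(x)^2\le c$.

Integration along rays shows that the average of $|\phi-\phi(x)|$ over the ball of radius $t$ about $x$ is at most $t\,g(x)$. For two nodes $x,y$, compare the balls of radius $|x-y|$ on their intersection. For one node, take $t=2\operatorname{dist}(x,\partial\Omega)$, so that a fixed fraction of the ball lies outside $\Omega$. These choices give

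$$|\phi(x)-\phi(y)|\le c|x-y|\big(g(x)+g(y)\big),\qquad|\phi(x)|\le c\operatorname{dist}(x,\partial\Omega)\,g(x). \tag{5.1}$$

Also $|(C\phi)_e|\le c\,g(x)$ for every edge $e$ at $x$.

*The splitting.* Put $b(\lambda)=\lambda\sum_{g(x)>\lambda}g(x)$. Then $\sum_{j\in\mathbb Z}b(2^j)\le2\sum_xg(x)^2\le c$. Hence there is a $\lambda$ with

$$\ell^{1/4-d/2}\le\lambda\le\ell^{1/2-d/2},\qquad b(\lambda)\le c/\log\ell. \tag{5.2}$$

The set $Z=\{x\in V:g(x)>\lambda\}$ satisfies $|Z|\le b(\lambda)/\lambda^2\le c\ell^{d-1/2}$.

By (5.1), $\phi$ is $c\lambda$-Lipschitz on $(V\setminus Z)\cup(\mathbb R^d\setminus\Omega)$. Extend it from that set to a $c\lambda$-Lipschitz function $\phi_1$ on $\mathbb R^d$. On the nodes put $\phi_2=\phi-\phi_1$, which is supported in $Z$.

Every $x\in Z$ is within $c|Z|^{1/d}$ of $(V\setminus Z)\cup(\mathbb R^d\setminus\Omega)$, since a ball of that radius inside $\Omega$ contains more than $|Z|$ nodes. By (5.1), $|\phi_2(x)|\le c|Z|^{1/d}g(x)$. Therefore

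$$\|\phi_2\|\le c\ell^{1-1/(2d)}\le c\ell^{5/6}. \tag{5.3}$$

Let $u_i=C\phi_i$. Then $\|u_1\|_\infty\le c\lambda$. The vector $u_2$ vanishes except on edges at nodes $x\in Z$, where its entries are at most $c\,g(x)$ in modulus. Consequently $\|u_2\|\le c$, $\|u_1\|\le c$, and $\lambda\|u_2\|_1\le c\,b(\lambda)$. The cross term satisfies

$$|(Xu_1)^TS(Xu_2)|\le c_\rho\|u_1\|_\infty\|u_2\|_1\le c_\rho/\log\ell. \tag{5.4}$$

*The two pieces.* For any nodal vector $\psi$ we have the product rule

$$\big|(C(\chi\psi)-XC\psi)_e\big|\le\frac c\ell\big(|\psi(e^-)|+|\psi(e^+)|\big), \tag{5.5}$$

and the left side vanishes on all but $c\ell^d$ edges. By (5.3), $Xu_2$ is within $c\ell^{-1/6}$ of the gradient $C(\chi\phi_2)$. Since $S$ is nonnegative on gradients,

$$(Xu_2)^TS(Xu_2)\ge-c\ell^{-1/6}. \tag{5.6}$$

For the other piece put

$$\tau=\frac{\ell^{-1/4}}\lambda,\qquad\psi=\frac{\exp(i\tau\phi_1)-1}{i\tau},\qquad U=\operatorname{diag}\big(\exp(i\tau\phi_1(e))\big).$$

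The function $\psi$ vanishes on $\partial\Omega$, and (5.2) gives $|\psi|\le2/\tau\le2\ell^{3/4-d/2}$. Since $\tau\phi_1$ is $c\ell^{-1/4}$-Lipschitz, we have $|(C\psi-Uu_1)_e|\le c\ell^{-1/4}|(u_1)_e|$. Together with (5.5), this yields

$$\|C(\chi\psi)-UXu_1\|\le c\ell^{-1/4}.$$

The same Lipschitz bound and the radius of $S$ give $\|U^*SU-S\|\le c_\rho\ell^{-1/4}$. The real matrix $C^TSC$ is also semidefinite on complex vectors, so

$$(Xu_1)^TS(Xu_1)\ge-c_\rho\ell^{-1/4}. \tag{5.7}$$

As $C\phi=u_1+u_2$, the lemma follows from (5.4), (5.6), and (5.7). ∎

### 5.2. Construction of a mass matrix

**THEOREM 5.3.** *Let $R$ be symmetric of radius $\rho$, with $(C\phi)^TR(C\phi)\ge\alpha\|C\phi\|^2$ for all $\phi$ and some $\alpha>0$. Put $\kappa=\|R\|/\alpha$. Then there is a symmetric $M$ of radius at most $\exp(c_\rho\kappa)$ such that*

$$MC=RC,\qquad\tfrac12\alpha I\preceq M\preceq c\kappa^2\alpha I .$$

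*Proof.* Normalize $\alpha=1$ and put $S=R-I$. Then $C^TSC\succeq0$ and $\|S\|\le2\kappa$.

For $\ell\ge16$, choose $(c/\ell)$-Lipschitz functions $\chi_j\ge0$ with $\sum_j\chi_j^2=1$, supported in balls $D_j$ of radius $\ell$. Arrange that no point lies in more than $c_1$ of the balls $5D_j$, where $c_1$ depends only on $d$. Normalized tent functions on a lattice of spacing $\ell/2$ will do.

Let $X_j=\operatorname{diag}(\chi_j(e))$. The entries of $S-\sum_jX_jSX_j$ are $\frac12S_{ee'}\sum_j(\chi_j(e)-\chi_j(e'))^2$. Hence

$$\Big\|S-\sum_jX_jSX_j\Big\|\le c_\rho\kappa/\ell^2. \tag{5.8}$$

Let $J_j$ be the coordinate projector onto the edges in $5D_j$. Let $Y_j$ be the orthogonal projector onto the orthogonal complement of $\operatorname{range}(J_jC)$ in $\operatorname{range}(J_j)$. Then $Y_jC=0$, and $Y_j$ has radius $10\ell$. Put $Y=\sum_jY_j$, so that $\|Y\|\le c_1$.

Given $u$, write $J_ju=J_jC\phi+Y_ju$. Both terms have norm at most $\|J_ju\|$. By Lemma 5.1,

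$$X_ju=X_jC\tilde\phi+X_jY_ju,\qquad\|C\tilde\phi\|\le c\|J_ju\|,\qquad\|X_jC\tilde\phi\|\le\|J_ju\| .$$

Lemma 5.2 now gives

$$(X_ju)^TS(X_ju)\ge-\frac{c_\rho\kappa}{\log\ell}\|J_ju\|^2-6\kappa\|J_ju\|\,\|Y_ju\| .$$

Sum over $j$, and use (5.8) and the Cauchy–Schwarz inequality:

$$u^TSu\ge-\frac{c_\rho\kappa}{\log\ell}\|u\|^2-6\kappa\sqrt{c_1}\,\|u\|\,(u^TYu)^{1/2}.$$

Choose $\log\ell$ to be a sufficiently large multiple of $\kappa$, depending on $\rho$, so that the first coefficient is at most $1/4$. Then

$$u^TSu\ge-\tfrac12\|u\|^2-36c_1\kappa^2\,u^TYu .$$

The matrix $M=R+36c_1\kappa^2Y$ has all the required properties. ∎

Combining Theorems 4.3, 4.5, and 5.3 answers the question of section 1.

**COROLLARY 5.4.** *Let a stable family satisfy (B1)–(B3) with a fixed $r$.*

(a) *For $d=2$, it admits mass matrices if and only if its Hall index vanishes on all sufficiently fine meshes.*

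(b) *For $d=3$, it admits mass matrices if and only if the oscillation of its Hall potential is bounded independently of the mesh.*

Theorem 5.3 also has a consequence for stiffness matrices alone. Splittings into local semidefinite terms are used to construct coarse spaces [2], and on a given cover they are equivalent to local Gram representations [14]. The next result shows that coercivity guarantees such a splitting on patches of bounded size, with no sign condition on the entries.

**COROLLARY 5.5.** *Let $L\in\mathbb R^{m\times m}$ be symmetric of radius $r$, with zero row sums at the nodes more than $r$ from $\partial\Omega$, and let $L\succeq\alpha C^TC$ with $\alpha>0$. Then $L$ is a sum of positive semidefinite matrices, each supported on the nodes of a ball. The radius of the balls depends only on $r$, $\|L\|/\alpha$, $\Omega_0$, and the mesh regularity.*

*Proof.* Extend $L$ symmetrically to $V_*$ with zero row sums. Then $L=-\sum_{x<y}L_{xy}(y-x)(y-x)^T$. Hence

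$$R=-\sum_{x<y}L_{xy}\gamma_{xy}\gamma_{xy}^T$$

has radius $8r$ and norm at most $c\|L\|$, and $C^TRC=L$ on $V$. Let $M$ be given by Theorem 5.3.

Take the functions $\chi_j$ at a larger scale $\ell'$. On the pattern of $M$ define $M'_{ee'}=M_{ee'}/\sum_j\chi_j(e)\chi_j(e')$. As in (5.8), $M'$ is close to $M$, and hence positive definite, once $\ell'$ is large in terms of the radius and condition number of $M$. Then $L=\sum_jC^TX_jM'X_jC$. ∎

*Remark* 5.6. Theorem 5.3 fails for gradients of vector fields. Let $d=2$ and $J_{ee'}=\int\det(\psi_e,\psi_{e'})$, and put

$$C_2=\begin{pmatrix}C&0\\0&C\end{pmatrix},\qquad R=\begin{pmatrix}M_0&2J\\2J^T&M_0\end{pmatrix}.$$

Since $C^TJC=0$, the matrix $R$ is uniformly coercive on $\operatorname{range}(C_2)$. Let $M$ be symmetric of fixed radius $\rho$ with $MC_2=RC_2$. Take $u=(Cx_1,-Cx_2)$ and $w$ as in (4.4). Then $Mu=Ru$, and, with entrywise products,

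$$(wu)^TM(wu)\le(w^2u)^TRu+c_\rho\|M\|=-2\int w^2+O(N)+c_\rho\|M\| .$$

So a semidefinite $M$ must have norm at least $c_\rho N^2$ for large $N$.

### 5.3. Relation to block preconditioning

Let $M$ be a positive definite solution of (1.1), and take $R=M$ in $\mathcal P_1$. By [7, section 4.3],

$$\mathcal P_1^{-1}\mathcal K=\operatorname{diag}\big((A+M)^{-1}(A+B^TL^{-1}B),\,I\big).$$

The argument of [10] applies to this matrix. The spaces $\ker(A)$ and $\ker(B)$ are orthogonal with respect to both $A+M$ and $A+B^TL^{-1}B$, and the two forms agree on $\ker(A)$. Let $\lambda_+$ be the smallest positive eigenvalue of $A$. For $u\in\ker(B)$,

$$u^TMu=\min_\phi\,(u+C\phi)^TM(u+C\phi)\le\frac{\|M\|}{\lambda_+}\,u^TAu .$$

All eigenvalues of $\mathcal P_1^{-1}\mathcal K$ therefore lie in $[(1+\|M\|/\lambda_+)^{-1},\,1]$.

Consequently, when the criterion of Corollary 5.4 holds and $\lambda_+$ is bounded below, CG with exact inner solves converges at a mesh-independent rate. It uses a local matrix $M$ constructed from $B$ and the mesh alone.

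## 6. Discussion and concluding remarks

For a null space of discrete gradients, the symmetry of $BC$ says that $\nu$ is a cycle. A local symmetric solution of $RC=B^T$ exists exactly when this cycle bounds a local chain. The gap between these two statements costs a factor of order $\log n$ in nonzeros in the plane, and up to a factor of order $1/h$ in norm in space. For stable families, uniform positive definiteness adds no further obstruction.

Our lower bounds concern exact, explicitly stored solutions of (1.1), with $C$ the discrete gradient. They do not exclude other efficient solvers for the same system, such as null-space and augmentation methods [3, 16]. They also depend on the basis of $\ker(A)$. By [7, Proposition 3.6], the matrix $R=B^TB$ solves (1.1) for the generally dense basis $(A+B^TB)^{-1}B^T$.

The radius in Theorem 5.3 is independent of the mesh, but our bound for it is exponential in $\kappa$. The theorem is thus an existence result rather than a practical recipe, and we do not know whether a polynomial bound holds. Graded meshes, nonconvex domains, and null spaces of curls [9] are not covered. Remark 5.6 shows that for other null spaces positivity can be a separate obstruction.
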